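# Exact Limits of Observability-Blocking Control for Integrator Networks with Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many modes of a strongly connected $N$-th order integrator network can be made unobservable by a state feedback that moves no eigenvalue. Let there be $q$ actuation nodes and $m$ measurement nodes, and let $\kappa\le m$ be the size of a minimum cutset between them. In every controllable network, any self-conjugate collection of at most $N(q-\kappa)$ modes can be blocked. For $N\ge2$, this lowers the known requirement for blocking an arbitrary mode from $m+2$ actuation nodes to $\kappa+1$. For generic directed edge weights we solve the problem exactly: a self-conjugate collection of modes can be blocked if and only if its size is at most an explicit graph quantity $\rho$, which is zero when $q=\kappa$. For generic weights, every such collection of nonzero modes can also be blocked without changing any other eigenvector.

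## I. Introduction

An adversary who reads a few nodes of a network can often reconstruct its whole state. An operator can prevent this by feedback, but would like to keep the decay rates and mode shapes for which the network was designed. It is then natural to ask how many actuators are needed, how much of the state can be hidden, and how much of the eigenstructure must change.

Al Maruf and Roy [2] showed for first-order synchronization networks that $m+2$ actuation nodes can hide one selected mode, with its conjugate, from $m$ measurement nodes. Their design keeps all eigenvalues and changes at most six eigenvectors, and $m+1$ nodes suffice for a real mode. Tran and Al Maruf [1] obtained the count $m+2$ for double-integrator networks (DIN) and higher order networks. Both papers replace $m$ by the size of a cutset, under a spectral condition on the selected mode. The recent output-feedback and observer-based designs of [3] use the same counts. All of these are sufficient conditions for blocking one mode or one conjugate pair. Other privacy objectives are treated in [4], [5].

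This paper makes three contributions.

1) For every controllable network, any self-conjugate collection of at most $N(q-\kappa)$ modes can be blocked while all eigenvalues are kept (Theorem 1). Defective eigenvalues are allowed, and no spectral condition is attached to the cutset.

2) For every strongly connected digraph with generic weights, a self-conjugate collection of modes can be blocked in this way if and only if its size is at most
$$\rho=N|V_1|-\ell$$
(Theorem 2). Here $V_1$ is the actuated side of the minimum cutset nearest the actuators, and $\ell$ is the least total length of $\kappa$ disjoint paths from the actuators to that cutset. In particular, $q\ge\kappa+1$ is necessary. When it holds, $\rho>(N-1)|V_1|$, so the number of hidden modes can grow with the network while $q$ stays fixed.

3) For generic weights, any self-conjugate set of at most $\rho$ nonzero modes can be blocked while all other eigenvectors and the consensus motions are kept (Theorem 3). For one real mode of a first-order network, [2] remarks without proof that this is typical.

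The first result applies classical ideas on controllability subspaces and minimal polynomial bases [6]–[9]. The second is related to graph formulas for structured systems and pencils [10]–[12]. Those formulas assume independent nonzero entries, which excludes Laplacian row sums, and we must also show that no invariant zero meets the open-loop spectrum. The third result rests on the full symmetric monodromy of the nonzero eigenvalues. Our proof of that fact follows the specialization strategy used for Tutte polynomials in [13]. The use of a large Galois group to prove that eigenvector minors do not vanish appears in [14], and generic simplicity of Laplacian spectra was proved in [15].

Section II sets up the problem and Section III contains the results and proofs. Section IV gives examples and Section V concludes. The design is summarized in the Appendix.

## II. Problem Formulation

We use the model of [1]. Let $G=(V,E)$ be a strongly connected digraph with $n\ge2$ nodes and no self-loops, and let $N\ge1$. Node $i$ obeys
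$$\xi_i^{(N)}=-\sum_{j:(j,i)\in E}\ \sum_{h=0}^{N-1}w_{ji,h}\big(\xi_i^{(h)}-\xi_j^{(h)}\big)+u_i, \tag{1}$$
where the weights $w_{ji,h}$ are positive and unrelated. The DIN is the case $N=2$.

Inputs act on a set $R$ of $q\ge1$ actuation nodes. The adversary reads all $N$ states at a set $M$ of $m\ge1$ measurement nodes. The two sets may overlap. With $x=(\xi,\dot\xi,\dots,\xi^{(N-1)})$, the model is
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad B=e_N\otimes\hat B,\qquad C=I_N\otimes\hat C,$$
where the columns of $\hat B$ and the rows of $\hat C$ are the indicator vectors of the nodes in $R$ and $M$.

Put $w_{ji}(s)=\sum_hw_{ji,h}s^h$, and define polynomial matrices $P$ and $J$ by
$$(P(s)z)_i=s^Nz_i+\sum_{j:(j,i)\in E}w_{ji}(s)(z_i-z_j),\qquad J(s)z=(z,sz,\dots,s^{N-1}z).$$
We call the weights of edges entering $i$ the *weights of row $i$*. The companion form of $A$ gives
$$(sI-A)J(s)=e_N\otimes P(s),\qquad p(s):=\det(sI-A)=\det P(s). \tag{2}$$
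It also gives the relation behind Lemmas 1 and 3 of [1]:
$$(\lambda I-A)v=Bu\iff v=J(\lambda)z\ \text{ and }\ P(\lambda)z=\hat Bu\ \text{ for some }z. \tag{3}$$
The *consensus subspace* $\mathcal S=\{(c_0\mathbf 1,\dots,c_{N-1}\mathbf 1)\}$ is $A$-invariant, $A$ is nilpotent on it, and $\mathcal S\cap\ker C=0$.

A real gain $F$ is *admissible* if $\det(sI-A-BF)=p(s)$. A self-conjugate collection of modes, counted with multiplicity, is described by a real monic divisor $f$ of $p$. We say that $F$ *blocks* $f$ if $A+BF$ has an invariant subspace inside $\ker C$ on which its characteristic polynomial is $f$. Such a subspace is unobservable for $(C,A+BF)$. Our aim is to determine which $f$ can be blocked by admissible gains.

A property holds for *generic* weights if it holds outside the zero set of a nonzero polynomial in the weights. It then holds for almost all positive weights. Within proofs we also allow zero and complex weights.

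A *cutset* is a set of nodes that meets every directed path from $R$ to $M$, including paths of length zero. Let $\kappa$ be the minimum size of a cutset, so that $\kappa\le\min(q,m)$, and put $d=q-\kappa$. By Menger's theorem there are $\kappa$ node-disjoint paths from $R$ to $M$. Each of them meets any minimum cutset exactly once.

For a minimum cutset $V_c$, let $V_1$ be the set of nodes reachable from $R\setminus V_c$ in $G-V_c$. Choose $V_c$ so that $|V_1|$ is smallest, and let $V_2=V\setminus(V_1\cup V_c)$. Then $R\subseteq V_1\cup V_c$, $M\cap V_1=\emptyset$, and no edge goes from $V_1$ to $V_2$. Let $\Pi$ be a family of $\kappa$ disjoint paths from $R$ to $V_c$ with the least total number of edges, and call this number $\ell$. Define
$$\rho=N|V_1|-\ell. \tag{4}$$
One maximum-flow computation gives $V_c$, and one minimum-cost flow computation gives $\ell$.

Each path of $\Pi$ meets $R$ only at its first node and $V_c$ only at its last. Hence exactly $\ell$ nodes of $V_1$ lie on $\Pi$. The $d$ actuation nodes not on $\Pi$ form a set $R_0\subseteq V_1$. Thus $|V_1|\ge\ell+d$, and
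$$\rho\ge(N-1)|V_1|+d\ge Nd.$$
If $d=0$, then $V_c=R$, $V_1=\emptyset$ and $\rho=0$.

## III. Main Results

We first give a design that works for all weights. We then find the exact number of modes that can be blocked for generic weights. Finally, we show that for generic weights the other eigenvectors need not change.

### A. General Design of Observability-Blocking Controllers

Suppose $d\ge1$. Let $Y=(V_1\cup V_c)\setminus R$, and let
$$Z(s)=P(s)[Y,V_1]$$
be the submatrix with rows $Y$ and columns $V_1$. It has $|V_1|-d$ rows. Vectors indexed by $V_1$ are extended by zero to $V$, and empty determinants equal $1$.

If $Zz=0$, then $Pz$ is supported on $R$, because no edge goes from $V_1$ to $V_2$. So $x=Jz$ and $u=\hat B^TPz$ satisfy
$$(sI-A)x(s)=Bu(s),\qquad Cx(s)=0. \tag{5}$$

We use the following facts from [9]. The kernel of a polynomial matrix $Z$ over $\mathbb R(s)$ has a *minimal basis* of polynomial vectors $z_a$, of degrees $\epsilon_a$, with these properties.

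- **(F1)** The vectors $z_a(\lambda)$ are independent for every $\lambda\in\mathbb C$. Every polynomial kernel vector is a polynomial combination of the $z_a$.
- **(F2)** For rational functions $c_a$, we have $\deg\sum_ac_az_a=\max_a(\deg c_a+\epsilon_a)$, where degree means order of growth at infinity.
- **(F3)** If $Z(\lambda)$ has full row rank for every $\lambda\in\mathbb C$, then $\sum_a\epsilon_a$ is the largest degree of a maximal minor of $Z$.

In our case the basis has at least $d$ members. Put $\mu_a=\epsilon_a+N$ and write $x_a(s)=J(s)z_a(s)=\sum_{i<\mu_a}x_{a,i}s^i$. Let $\mathcal R\subseteq\ker C$ be the span of all the $x_{a,i}$, and put $r=\sum_a\mu_a\ge Nd$.

**Lemma 1:** *The vectors $x_{a,i}$ are linearly independent, so $\dim\mathcal R=r$. If $\max_a\mu_a\le k\le r$, there is a real polynomial vector $z\in\ker Z$ such that $Jz$ has degree $k-1$ and its $k$ coefficients are linearly independent.*

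**Proof:** Suppose $\sum c_{a,i}x_{a,i}=0$. Put $c_a(s)=\sum_{i<\mu_a}c_{a,i}s^{-i-1}$, and split $g=\sum_ac_az_a$ into its polynomial part $g_+$ and its strictly proper part $g_-$. For $0\le h<N$, the coefficient of $s^{-h-1}$ in $g$ is block $h$ of $\sum c_{a,i}x_{a,i}$. Hence $\deg g_-\le-N-1$, and $Zg_-$ is strictly proper. It also equals the polynomial $-Zg_+$, so both vanish.

By (F1), $g_+=\sum b_az_a$ with polynomials $b_a$. Applying (F2) to $g_-=\sum(c_a-b_a)z_a$ gives $\deg(c_a-b_a)\le-\mu_a-1$. But $c_a-b_a$ contains no power of $s$ below $s^{-\mu_a}$. It is therefore zero, and so all $c_{a,i}=0$.

For the second claim, put $t_a=\min(\mu_1+\dots+\mu_{a-1},\,k-\mu_a)$ and $z=\sum_as^{t_a}z_a$. The integer intervals $[t_a,t_a+\mu_a-1]$ have union $[0,k-1]$. So the coefficients of $Jz$ are sums over $k$ disjoint nonempty sets of the vectors $x_{a,i}$. $\square$

**Theorem 1:** *Consider the network (1) with $(A,B)$ controllable. Let $f$ be a real monic divisor of $p$ of degree $k$, where $1\le k\le N(q-\kappa)$, or more generally $1\le k\le r$. Then an admissible gain blocks $f$.*

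*Furthermore, let $\mathcal T$ be a self-conjugate set of linearly independent eigenvectors of $A$, with real vectors for real eigenvalues. The gain can be chosen to vanish on all but at most $3k$ members of $\mathcal T$.*

**Proof:** Lemma 1 gives a solution $x(s),u(s)$ of (5) in which $x$ has degree $r-1$ and independent coefficients. Let $\theta(s)=(1,s,\dots,s^{k-1})^T$, and write the remainders of $x$ and $u$ modulo $f$ as $X\theta$ and $U\theta$. Each column of $X$ is the corresponding coefficient of $x$ plus a combination of coefficients of index at least $k$. So $X$ has rank $k$.

Let $\Phi$ be the companion matrix with $s\theta\equiv\Phi\theta\pmod f$. Reducing (5) modulo $f$ gives
$$AX+BU=X\Phi,\qquad CX=0.$$
Put $\mathcal H=\operatorname{im}X$. Let $\mathcal K$ be any real $A$-invariant subspace such that $\mathcal K\cap\mathcal H=0$ and $fp_{\mathcal K}$ divides $p$, where $p_{\mathcal K}$ is the characteristic polynomial of $A$ on $\mathcal K$. The choice $\mathcal K=0$ is always allowed.

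Choose $F_0$ with $F_0X=U$ and $F_0\mathcal K=0$. Then $\mathcal H$ and $\mathcal K$ are invariant under $A+BF_0$, with characteristic polynomials $f$ and $p_{\mathcal K}$. The pair induced on the quotient by $\mathcal H\oplus\mathcal K$ is controllable. By pole placement [6], some real $F_1$ vanishing on $\mathcal H\oplus\mathcal K$ gives the quotient the characteristic polynomial $p/(fp_{\mathcal K})$. The gain $F_0+F_1$ is admissible, blocks $f$, and vanishes on $\mathcal K$.

It remains to obtain $\mathcal K$ from $\mathcal T$. For each root of $f$ of multiplicity $a$, delete $a$ of its eigenvectors from $\mathcal T$, or all of them if there are fewer, respecting conjugation. This removes at most $k$ vectors and ensures the divisibility condition. While the remaining span contains a nonzero vector of $\mathcal H$, delete an eigenvector that occurs in its expansion, together with its conjugate. Each step lowers the dimension of the intersection with $\mathcal H$, so at most $2k$ further vectors are removed. $\square$

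We make two remarks on Theorem 1.

1) For $N\ge2$, taking $k\le2$ shows that $\kappa+1\le m+1$ actuation nodes can block any real or complex mode. Theorems 1–4 of [1] require $m+2$ nodes, or two more than the size of a cutset.

2) For $N\ge2$, the subspace $\mathcal S$ carries a Jordan block of size $N$. Thus the zero eigenvalue of (1) is always defective, a case that [1] treats by a remark. Theorem 1 covers it directly.

### B. Exact Limit of Observability-Blocking from Network Cutsets

We now compute $r$ for generic weights. We do so for a family of degenerate networks as well, since Section III-C will need them.

For $\nu\in\{0,\dots,N\}^V$, let $W_\nu$ be the space of weights with $w_{ji,h}=0$ whenever $h<N-\nu_i$. On $W_\nu$ we have $P=\operatorname{diag}(s^{N-\nu_i})\tilde P$, where
$$(\tilde P(s)z)_i=s^{\nu_i}z_i+\sum_{j:(j,i)\in E}\tilde w_{ji}(s)(z_i-z_j) \tag{6}$$
and the $\tilde w_{ji}$ are arbitrary polynomials of degree less than $\nu_i$. If $\nu_i=0$, they vanish. A point of $W_\nu$ is *positive* if all its free coordinates are positive. Put $\nu_*=\min_i\nu_i$. The original model is $\nu\equiv N$.

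Every minor of $\tilde P$ has total degree at most one in the weights of any one row. Hence, in a factorization of a nonzero minor, the weights of a given row occur in at most one factor. We use this repeatedly.

**Lemma 2:**

*(a) At positive points of $W_\nu$, $\det\tilde P$ vanishes at $s=0$ to order exactly $\nu_*$. In the principal part of $\tilde P^{-1}$ at $0$, all columns are multiples of $\mathbf 1$.*

*(b) At generic points of $W_\nu$, the nonzero eigenvalues of $A$ are simple.*

*(c) If $\nu_*\ge1$, then $\chi_\nu=s^{-\nu_*}\det\tilde P$ is irreducible over $\mathbb C$ as a polynomial in $s$ and the weights.*

**Proof:** (a) Suppose $\nu_*=0$ and $\tilde P(0)z=0$. Then $z_i=0$ where $\nu_i=0$, and elsewhere $z_i$ is a positively weighted average over the in-neighbors of $i$. A positive maximum of $|z_i|$ would spread to all nodes by strong connectivity, which is impossible. So $\tilde P(0)$ is invertible.

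Suppose $\nu_*\ge1$. Then $\tilde P(0)$ is the Laplacian of a strongly connected graph. Its kernel is spanned by $\mathbf 1$, and it has a positive left null vector. Let $T=[\mathbf 1\ e_2\ \cdots\ e_n]$. Since $\tilde P\mathbf 1=(s^{\nu_i})_i$, we can write
$$\tilde PT=\hat P\operatorname{diag}(s^{\nu_*},1,\dots,1)$$
with $\hat P$ polynomial. The last $n-1$ columns of $\hat P(0)$ form a basis of the range of $\tilde P(0)$. The first column is nonzero and nonnegative, so it lies outside that range. Thus $\hat P(0)$ is invertible, and $\tilde P^{-1}=T\operatorname{diag}(s^{-\nu_*},1,\dots,1)\hat P^{-1}$. Both claims follow.

(b) A repeated irreducible factor of $p$ contains no weight. It therefore divides the value of $p$ at zero weights, which is $s^{Nn}$. After removing the largest power of $s$, we are left with a squarefree polynomial that is monic in $s$. Its discriminant is not identically zero.

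(c) By (a), $\chi_\nu$ is a polynomial that is monic in $s$ and not divisible by $s$. Suppose $\chi_\nu=g_1g_2$ with both factors nonconstant. Each factor contains a weight, since otherwise it would divide a power of $s$. So the rows split into two nonempty classes, with weights $w'$ and $w''$, such that $g_1$ is free of $w''$ and $g_2$ is free of $w'$. It follows that
$$p(s;w',w'')\,p(s;0,0)=p(s;w',0)\,p(s;0,w'').$$
By strong connectivity, some simple directed cycle meets both classes. Let $c$ be its length. Give its edges the polynomial $s^{N-1}$, and give all other edges zero. After cancelling a power of $s$, the identity reads $(s+1)^c-1=(s+1)^c$, a contradiction. $\square$

The choice of $V_c$ enters through the next lemma. Define a bijection $\sigma:V_1\setminus R_0\to Y$ as follows. If $j$ lies on $\Pi$, then $\sigma(j)$ is its successor on $\Pi$. Otherwise $\sigma(j)=j$.

**Lemma 3:** *The nodes of $V_1\setminus R_0$ can be ordered so that each $j$ has a parent $\pi(j)$, belonging to $R_0$ or preceding $j$, with $\pi(j)=\sigma(j)$ or $(\pi(j),\sigma(j))\in E$.*

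**Proof:** Start with $V'=R_0$, and add nodes of $V_1$ having such a parent in $V'$ for as long as possible. Let $\Gamma$ consist of the final set $V'$ and its out-neighbors. Since the process has stopped, $\Gamma\setminus R\subseteq\sigma(V'\setminus R_0)$. Hence $(\Gamma\cup R)\setminus V'$ has at most $(|V'|-d)+q-|V'|=\kappa$ nodes.

This set contains the first node outside $V'$ of any path that starts in $R$. It is therefore a minimum cutset whose actuated side lies in $V'$. The minimality of $|V_1|$ gives $V'=V_1$. $\square$

**Lemma 4:** *Let $d\ge1$, and let $\delta$ be an integer with $0\le\delta\le\rho-Nd$. There is a vector $\nu$, equal to $N$ outside $Y$, such that at generic points of $W_\nu$ the matrix $\tilde Z=\tilde P[Y,V_1]$ has full row rank at every $s\in\mathbb C$. At generic real points, $\sum_a\epsilon_a=\delta$ and $r=Nd+\delta$. For $\delta=\rho-Nd$, one can take $\nu\equiv N$.*

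**Proof:** On $Y$, start with $\nu_i=1$ at the $\ell$ nodes on $\Pi$ and $\nu_i=0$ at the others. Take the nodes $j$ in the order of Lemma 3, and raise each $\nu_{\sigma(j)}$ to $N$ one unit at a time. Stop after $\delta$ units in total. The number of available units is $N|Y|-\ell=\rho-Nd$.

Let $Q$ be the initial segment of the order that ends at the last node treated, with $Q=\emptyset$ if $\delta=0$. Then $\sum_{i\in Y}\nu_i=\delta+\ell$. Also $\nu_i\ge1$ on $\sigma(Q)$, and the other rows of $Y$ keep their starting values.

*Step 1: every maximal minor of $\tilde Z$ has degree at most $\delta$.* A nonzero term of such a minor corresponds to an injection $\tau:Y\to V_1$ with $\tau(i)=i$ or $(\tau(i),i)\in E$. Start at a node of $V_c\setminus R$ and apply $\tau$ repeatedly. No node repeats, because $\tau$ is injective and its image misses $V_c$. So we arrive in $R$, and different starting nodes give disjoint paths.

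Together with the trivial paths at $V_c\cap R$, we obtain $\kappa$ disjoint paths from $R$ to $V_c$. Thus the term has at least $\ell$ off-diagonal factors. An off-diagonal entry of row $i$ has degree at most $\nu_i-1$, which proves the bound.

*Step 2: the bound is attained.* Let $\Delta=\det\tilde P[Y,V_1\setminus R_0]$. Consider the following special family of weights. An edge $(j,\sigma(j))$ of $\Pi$ has a free polynomial $\tilde w$ if $j\in Q$, and has $\tilde w=1$ otherwise. For $j\in Q$ not on $\Pi$, the edge $(\pi(j),j)$ has a free polynomial. All other edges have zero.

Pair column $j$ with row $\sigma(j)$. List first the nodes on $\Pi$, going backwards along each path, and then the other nodes in the order of Lemma 3. The matrix is then triangular, so on this family
$$\Delta=\pm\prod_{j\in Q\text{ on }\Pi}\tilde w_{j\sigma(j)}(s)\prod_{j\in Q\text{ off }\Pi}\big(s^{\nu_j}+\tilde w_{\pi(j)j}(s)\big). \tag{7}$$
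For generic members of the family, this has degree $\delta$.

*Step 3: for each $j\in Q$, some maximal minor that omits column $j$ is not identically zero.* Follow the parents $j_0=j$, $j_{t+1}=\pi(j_t)$ until $R_0$ is reached. Put $\tau(\sigma(j_t))=j_{t+1}$ along this chain, and $\tau=\sigma^{-1}$ elsewhere. Then $\tau$ is an injection that misses $j$.

Whenever $\tau(i)\ne i$, we have $(\tau(i),i)\in E$ and $\nu_i\ge1$. Give these edges $\tilde w=-1$ and all others zero. By (6), row $i$ of $\tilde Z(1)$ is then $e_{\tau(i)}^T$. So the minor with columns $\tau(Y)$ equals $\pm1$ at this point.

*Step 4: the maximal minors have no common factor of positive degree in $s$.* Suppose $g(s,w)$ is such a factor.

Assume first that $g$ contains a weight of row $i=\sigma(j)$ for some $j\in Q$. Then all maximal minors, divided by $g$, are free of the weights of row $i$. By Cramer's rule, the kernel of $\tilde Z$ over $\mathbb C(s,w)$ has a basis that is free of those weights. For each basis vector $z$, the expression (6) vanishes identically in those weights. Hence $z$ vanishes at $i$ and at all in-neighbors of $i$, and in particular $z_j=0$. But Step 3 yields a kernel vector with $z_j=1$, a contradiction.

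So $g$ contains no weight of the rows $\sigma(Q)$, and on the family of Step 2 it is a fixed polynomial in $s$. This polynomial is nonconstant, because the leading coefficient of $g$ divides the coefficient of $s^\delta$ in $\Delta$, which does not vanish identically on that family. Hence all the polynomials (7) share a root. This is impossible, since each factor in (7) has a free constant term.

By Step 4 and Gauss's lemma, the maximal minors are coprime in $\mathbb C(w)[s]$. A Bézout identity shows that they have no common root for generic weights. Finally, $Z$ and $\tilde Z$ have the same rational kernel, of dimension $d$. So (F3) and Steps 1–2 give $\sum_a\epsilon_a=\delta$. $\square$

**Theorem 2:** *Fix $N\ge1$, a strongly connected digraph $G$, and the sets $R$ and $M$. For generic weights the following hold.*

*(a) For every admissible gain $F$, the unobservable subspace of $(C,A+BF)$ has dimension at most $\rho$.*

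*(b) A real monic divisor $f$ of $p$ is blocked by some admissible gain if and only if $\deg f\le\rho$.*

*In particular, some admissible gain makes the network unobservable if and only if $q\ge\kappa+1$.*

**Proof:** By Lemma 4, we may assume that $Z(\lambda)$ has full row rank for all $\lambda$ and that $\dim\mathcal R=\rho$. If $d=0$, we put $\mathcal R=0$.

Write $p=s^N\chi$. By Lemma 2(c), $\chi$ is irreducible. It contains weights of every row, since its second coefficient is the sum of all $w_{ji,N-1}$. Taking a resultant with $\chi$ gives the following principle.

$(*)$ If a polynomial $g(s,w)$ is free of the weights of some row and $g(0,w)\not\equiv0$, then for generic weights $g$ vanishes at no eigenvalue of $A$.

For positive weights, every proper principal submatrix of $P(0)$ is invertible. This follows from Lemma 2(a), with $\nu=0$ on the deleted nodes and $\nu=N$ elsewhere. Apply $(*)$ to the principal minor of $P$ that deletes one actuation node. It shows that no nonzero left null vector of $P(\lambda)$ vanishes on $R$. By (2), the last block of a left eigenvector of $A$ is a nonzero left null vector of $P(\lambda)$. So $(A,B)$ is generically controllable, and Theorem 1 gives the "if" part of (b). The "only if" part follows from (a), which we now prove.

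We first show that, for every eigenvalue $\lambda$ of $A$,
$$Cv=0,\quad(A-\lambda I)v\in\operatorname{im}B\quad\Longrightarrow\quad v\in\mathcal R, \tag{8}$$
where all subspaces are complexified.

Take $\kappa$ disjoint paths from $R$ to $M$, each stopping at its first node in $M$. Let $\Pi'$ consist of their parts from $V_c$ onwards. After its first node, each path of $\Pi'$ stays in $V_2$, since a return to $V_1$ would give a path from $R$ to $M$ that avoids $V_c$.

Let $K=(V_c\cup V_2)\setminus M$. For $j\in K$, let $\sigma'(j)$ be the successor of $j$ if $j$ lies on $\Pi'$, and $j$ otherwise. This is an injection into $V_2$, so
$$\Delta'=\det P[\sigma'(K),K]$$
is free of the weights of the rows $R$.

To see that $\Delta'(0,w)\not\equiv0$, let each noninitial node of $\Pi'$ keep only its incoming path edge, with polynomial $1$, and give the other rows positive weights. At $s=0$ the matrix is block triangular. One diagonal block is triangular with diagonal entries $-1$, and the other is a proper principal submatrix of a Laplacian of $G$ with positive weights. So $(*)$ applies to $\Delta'$.

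Let $v$ satisfy the hypothesis of (8). By (3), $v=J(\lambda)z$, where $z$ vanishes on $M$ and $P(\lambda)z$ vanishes outside $R$. The rows $\sigma'(K)$ have no entries in the columns $V_1$, so $\Delta'(\lambda)\ne0$ forces $z$ to vanish on $K$. Thus $z\in\ker Z(\lambda)$. This kernel has dimension $d$, and by (F1) it is spanned by the $z_a(\lambda)$. This proves (8).

Next, expand $x_a(s)=\sum_ix'_{a,i}(s-\lambda)^i$. The vectors $x'_{a,i}$ span $\mathcal R$, and (5) gives $x'_{a,i}\in(A-\lambda I)x'_{a,i+1}+\operatorname{im}B$. Therefore
$$\mathcal R\subseteq(A-\lambda I)\mathcal R+\operatorname{im}B. \tag{9}$$

Let $F$ be admissible. Its unobservable subspace is spanned by unobservable vectors $v$ with $(A+BF-\lambda I)^tv=0$, where $\lambda$ is an eigenvalue of $A$. We show that $v\in\mathcal R$ by induction on $t$, the case $t=0$ being trivial. By induction, $(A+BF-\lambda I)v\in\mathcal R$. By (9), there is $v'\in\mathcal R$ with $(A-\lambda I)(v-v')\in\operatorname{im}B$. By (8), $v-v'\in\mathcal R$. This proves (a).

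The last assertion follows by taking $f=s$, since $\rho\ge1$ exactly when $d\ge1$. $\square$

### C. Maintaining All Remaining Eigenvectors

Let $\lambda_1,\dots,\lambda_k$ be distinct simple nonzero eigenvalues, with left eigenvectors $\eta_i^TA=\lambda_i\eta_i^T$. Call this tuple *good* if every $Z(\lambda_i)$ has full row rank and there are vectors $z_i\in\ker Z(\lambda_i)$ with
$$\det\big[\eta_j^TJ(\lambda_i)z_i\big]_{j,i=1}^k\ne0. \tag{10}$$
Condition (10) says that the new eigenvectors $J(\lambda_i)z_i$ span a complement of the invariant subspace belonging to the other eigenvalues. We will find one good tuple of each length, and then use monodromy to pass to all tuples.

**Lemma 5:** *For each $1\le k\le\rho$, some choice of nonnegative weights has a good $k$-tuple.*

**Proof:** First let $k\ge N$. Apply Lemma 4 with $\delta=\max(0,k-Nd)$, and take a generic positive point of $W_\nu$. The nonzero eigenvalues are simple by Lemma 2(b), and $Z$ has full row rank at each of them. Moreover,
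$$\max_a\mu_a\le N+\delta\le k\le Nd+\delta=r.$$
Lemma 1 gives $x(s)=J(s)z(s)$ of degree $k-1$, whose coefficients form a basis of a subspace $\mathcal H\subseteq\ker C$. Comparing coefficients in (5), from the highest power downwards, shows that $\mathcal H$ lies in the controllable subspace.

Let $T_0$ be the spectral projector of $A$ at $0$. The controllable vectors in $\operatorname{im}T_0$ are spanned by the columns of the matrices $A^hT_0B$, $h\ge0$. These matrices are the coefficients of the principal part at $0$ of
$$(sI-A)^{-1}B=J(s)P(s)^{-1}\hat B=J(s)\tilde P(s)^{-1}\hat B.$$
The last equality holds because $\nu=N$ on $R$. By Lemma 2(a), all these columns lie in $\mathcal S$. Hence
$$\mathcal H\cap\operatorname{im}T_0\subseteq\mathcal S\cap\ker C=0.$$

The left eigenvectors of the nonzero eigenvalues have common kernel $\operatorname{im}T_0$. So some $k$ of them restrict to a basis of the dual of $\mathcal H$. Let $\lambda_1,\dots,\lambda_k$ be their eigenvalues. By the Vandermonde determinant, $x(\lambda_1),\dots,x(\lambda_k)$ is a basis of $\mathcal H$. Thus (10) holds with $z_i=z(\lambda_i)$.

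Now let $k<N$. Consider the network of order $k$ with the same $G$, $R$ and $M$, and mark its data with $\flat$. Since $\rho^\flat\ge kd\ge k$, the first case gives weights for it with a good $k$-tuple. Multiply its edge polynomials by $s^{N-k}$ to obtain a network of order $N$ with $P=s^{N-k}P^\flat$. The nonzero eigenvalues are unchanged, and so are the ranks and kernels of the $Z(\lambda_i)$.

By (2), $(s-\lambda_j)\eta_j^TJ(s)=y_j^TP(s)$, where the last block $y_j$ of $\eta_j$ spans the left kernel of $P(\lambda_j)$. The same identity holds for the network of order $k$. After scaling $\eta_j$, we get $\eta_j^TJ(s)=s^{N-k}(\eta_j^\flat)^TJ^\flat(s)$. So the columns in (10) are multiplied by the nonzero numbers $\lambda_i^{N-k}$, and the tuple remains good. $\square$

The *monodromy group* of $\chi_\nu$ consists of the permutations of its roots produced by loops of complex weights along which the roots stay distinct. We use two standard facts [16]. The group is transitive if the polynomial is irreducible. It is also unchanged if the loops must avoid a further proper algebraic subset.

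**Lemma 6:** *If $\nu_*\ge1$, the monodromy group of $\chi_\nu$ is the full symmetric group on its $D=\sum_i\nu_i-\nu_*$ roots.*

**Proof:** We use induction on $\sum_i\nu_i$, over all strongly connected digraphs. The case $n=2$, $\nu\equiv1$ has $D=1$. In general the group is transitive by Lemma 2(c). It therefore suffices to realize all permutations that fix one root.

Suppose some $\nu_i\ge2$, and lower it by one to obtain $\nu'$. On $W_{\nu'}\subset W_\nu$, the polynomial $\chi_\nu$ equals $\chi_{\nu'}$ or $s\chi_{\nu'}$. By induction, loops in $W_{\nu'}$ along which the roots of $\chi_{\nu'}$ stay distinct and nonzero realize all permutations of those roots. This settles the case.

Suppose $\nu\equiv1$ and $n\ge3$. Stop an ear decomposition of $G$ as soon as it covers all nodes. This gives a strongly connected spanning subgraph in which some node $v$ has exactly one incoming edge $(a,v)$ and one outgoing edge $(v,b)$. Delete $v$, and add the edge $(a,b)$ if $a\ne b$ and it is not already present. The resulting digraph $G'$ is strongly connected. Let $\chi'$ be its polynomial.

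Given weights on $G'$, copy them to $G$, but place the weight of $(a,b)$ on $(v,b)$ when $a\ne b$. Give $(a,v)$ the weight $t$, and give all remaining edges zero. As $t\to\infty$, row $v$ of $\tilde P$ divided by $t$ tends to $(e_v-e_a)^T$. Adding column $v$ to column $a$ then shows that $\chi_\nu/t\to\chi'$, uniformly on compact sets.

Fix a loop of weights on $G'$ along which the roots of $\chi'$ stay distinct, and take $t$ large. By Rouché's theorem, $n-2$ roots of $\chi_\nu$ follow the roots of $\chi'$ along the loop, and the last root stays far away. By induction, we obtain all permutations that fix this last root. $\square$

**Theorem 3:** *Fix $N\ge1$, a strongly connected digraph $G$, and the sets $R$ and $M$. For generic weights, $A$ has $N(n-1)$ simple nonzero eigenvalues, and the following holds for every self-conjugate set $\Lambda$ of at most $\rho$ of them. There is a real gain $F$ such that:*

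*(a) every mode in $\Lambda$ is unobservable for $(C,A+BF)$;*

*(b) $F$ vanishes on $\mathcal S$ and on every eigenvector of $A$ whose eigenvalue is not in $\Lambda$;*

*(c) $A+BF$ is similar to $A$.*

**Proof:** By Lemma 2, the nonzero eigenvalues are generically simple, and $\mathcal S$ is the generalized eigenspace of $0$. If $\Lambda$ is empty, take $F=0$. Fix $1\le k\le\rho$.

By Lemmas 2 and 4, there is a set $\Omega$ of complex weights, the complement of a hypersurface, on which $\chi$ has distinct nonzero roots and $Z(\lambda)$ has full row rank for all $\lambda$. Let $\Omega_k$ be the variety of points $(w,\lambda_1,\dots,\lambda_k)$, where $w\in\Omega$ and the $\lambda_i$ are distinct roots of $\chi$. It is a finite unramified cover of $\Omega$. It is connected by Lemma 6 and smooth, so it is irreducible.

On a Zariski neighborhood of any point of $\Omega_k$, Cramer's rule gives the $\eta_i$ and bases of the spaces $\ker Z(\lambda_i)$ as regular functions. The determinant (10) is multilinear in $z_1,\dots,z_k$. So a tuple fails to be good exactly when this determinant vanishes for all choices of basis vectors. Hence the bad points form a closed algebraic subset of $\Omega_k$.

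The good tuple of Lemma 5 persists under small changes of the weights. Indeed, simple eigenvalues, their eigenvectors, and kernels of full-row-rank matrices vary continuously. Since $\Omega$ is dense, $\Omega_k$ contains a good point. The bad subset therefore has smaller dimension than $\Omega_k$, and its projection lies in a proper algebraic subset of the weight space. Taking the union over $k$, we conclude that for generic weights every tuple of length at most $\rho$ is good.

Now take such weights real, and let $\Lambda=\{\lambda_1,\dots,\lambda_k\}$. Consider the choices of $(z_1,\dots,z_k)$ that assign conjugate vectors to conjugate eigenvalues. They form a real subspace whose complex span is $\prod_i\ker Z(\lambda_i)$. A nonzero polynomial cannot vanish on such a subspace, so (10) holds for one of these choices. Choose the $\eta_i$ with the same symmetry.

Let $\hat V$, $U$ and $H$ have columns $J(\lambda_i)z_i$, $\hat B^TP(\lambda_i)z_i$ and $\eta_i$, respectively. Put
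$$F=U\,(H^T\hat V)^{-1}H^T. \tag{11}$$
Conjugation permutes the columns of the three matrices in the same way, so $F$ is real. From $F\hat V=U$ and (3), we get
$$(A+BF)\hat V=\hat V\operatorname{diag}(\lambda_i),\qquad C\hat V=0.$$
This proves (a). The gain vanishes on $\ker H^T$, which is spanned by $\mathcal S$ and the eigenvectors of the eigenvalues outside $\Lambda$. This proves (b). By (10), $\operatorname{im}\hat V$ and $\ker H^T$ are complementary, which proves (c). $\square$

Theorem 3 is optimal in two respects. By Theorem 2, no larger set of modes can be blocked. Also, the eigenvector of an observable simple mode must change if that mode is to be blocked, and no other eigenvector does.

## IV. Numerical Examples

**A directed cycle.** Consider the DIN on $1\to2\to3\to4\to1$ with all weights equal to $1$. Let $R=\{1,3\}$ and $M=\{4\}$, so that $q=m+1$. Then $V_c=\{3\}$, $V_1=\{1,2\}$, $\ell=0$ and $\rho=4$. With $a=s^2+s+1$ and $b=s+1$,
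$$p=(a^2-b^2)(a^2+b^2)=s^2(s^2+2s+2)(s^4+2s^3+4s^2+4s+2).$$
The quartic $a^2+b^2$ has no real root. The feedback
$$u_1=u_3=(\xi_4-\xi_2)+(\dot\xi_4-\dot\xi_2)$$
changes $P$ into
$$\begin{bmatrix}a&b&0&-2b\\-b&a&0&0\\0&0&a&-b\\0&0&-b&a\end{bmatrix}.$$
The determinant is again $p$. Nodes 1 and 2 no longer influence node 4, so all four modes of the quartic are unobservable. The remaining modes have node patterns $(1,1,1,1)$ and $(1,-1,1,-1)$, on which the feedback vanishes. Thus two actuators block two complex pairs, where Theorem 1 of [1] asks for three actuators to block one pair.

**Dependence on the actuator locations.** Take the directed cycle $1\to2\to\dots\to n\to1$, with $n\ge4$, generic weights and $M=\{n\}$. The choice $R=\{1,n-1\}$ gives $\rho=N(n-2)$, which is all but $N$ of the nonzero modes. The choice $R=\{n-2,n-1\}$ gives $\rho=N=N(q-\kappa)$, so the bound $N(q-\kappa)$ in Theorem 1 cannot be raised in general. For $N=1$, the second choice cannot block a complex pair. This shows why the count $m+2$ is needed for some first-order networks.

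**Genericity is needed in Theorem 3.** Consider the DIN on $1\leftrightarrow3\leftrightarrow2$ with unit weights, $R=\{1,2\}$ and $M=\{3\}$. Here $\rho=3$ and
$$p=s^2(s^2+s+1)(s^2+3s+3).$$
Let $\lambda$ be a root of $s^2+3s+3$. By (3), any unobservable closed-loop eigenvector for $\lambda$ is a multiple of $J(\lambda)(1,-1,0)^T$. This vector lies in the span of the two open-loop eigenvectors belonging to $s^2+s+1$. So those eigenvectors cannot both be maintained when $\lambda$ is blocked.

## V. Conclusions

In a controllable integrator network of order at least two, one actuator more than the size of a minimum cutset suffices to block any mode without moving an eigenvalue. For generic weights and every order, the self-conjugate collections that can be blocked are exactly those of size at most $N|V_1|-\ell$, and nonzero modes can be blocked without changing any other eigenvector. Theorems 2 and 3 treat the weights of opposite edges as independent. Theorem 1 also applies to symmetric weights, but the exact limit for that case is not determined here.

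## Appendix

**Algorithm 1: Blocking a set of modes for generic weights**

1) Compute $V_c$, $V_1$ and $\ell$, and obtain $\rho$ from (4).

2) Select a self-conjugate set $\Lambda$ of at most $\rho$ nonzero eigenvalues of $A$. Compute their left eigenvectors $\eta_i$, respecting conjugation.

3) For each $\lambda_i\in\Lambda$, draw $z_i$ from a nondegenerate Gaussian distribution on $\ker Z(\lambda_i)$. Use real vectors for real eigenvalues and conjugate vectors for conjugate pairs. By the proof of Theorem 3, (10) holds with probability one.

4) Form $\hat V$, $U$ and $H$, and compute $F$ from (11).

## References

[1] J. D. Tran and A. Al Maruf, "Observability-blocking controls for double-integrator and higher order integrator networks," arXiv:2502.13328, 2025.

[2] A. Al Maruf and S. Roy, "Observability-blocking control using sparser and regional feedback for network synchronization processes," arXiv:2103.08740, 2021.

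[3] A. Moreno and A. Al Maruf, "Observability blocking in a linear synchronization network with partial state measurements," arXiv:2608.25259, 2026.

[4] Y. Zhang, R. Cheng, and Y. Xia, "Observability blocking for functional privacy of linear dynamic networks," in *Proc. IEEE Conf. Decision and Control*, 2023.

[5] Y. Li, J. He, J. M. Hendrickx, and D. V. Dimarogonas, "Preserving topology privacy of network systems by feedback: Conditions and distributed design," arXiv:2605.15743, 2026.

[6] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer, 1985.

[7] M. E. Warren and A. E. Eckberg, "On the dimensions of controllability subspaces: A characterization via polynomial matrices and Kronecker invariants," *SIAM J. Control*, vol. 13, 1975.

[8] F. Padula, A. Ferrante, and L. Ntogramatzidis, "New geometric results in eigenstructure assignment," arXiv:1910.10867, 2019.

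[9] G. D. Forney, "Minimal bases of rational vector spaces, with applications to multivariable linear systems," *SIAM J. Control*, vol. 13, pp. 493–520, 1975.

[10] J. W. van der Woude, "A graph-theoretic characterization for the rank of the transfer matrix of a structured system," *Math. Control Signals Systems*, vol. 4, 1991.

[11] J. van der Woude, C. Commault, and J.-M. Dion, "Zero orders and dimensions of some invariant subspaces in linear structured systems," *Math. Control Signals Systems*, vol. 16, 2003.

[12] S. Iwata and R. Shimizu, "Combinatorial analysis of generic matrix pencils," *Lecture Notes in Computer Science*, vol. 3509, pp. 335–348, 2005.

[13] A. Bohn, P. J. Cameron, and P. Müller, "Galois groups of multivariate Tutte polynomials," arXiv:1006.3869, 2010.

[14] T. Emmrich, "Chebotarëv's nonvanishing minors for eigenvectors of random matrices and graphs," arXiv:2304.12075, 2023.

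[15] C. Poignard, T. Pereira, and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: Structural genericity properties," arXiv:1704.01677, 2017.

[16] J. Harris, "Galois groups of enumerative problems," *Duke Math. J.*, vol. 46, pp. 685–724, 1979.
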